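# Data-Driven Pricing for a Limited Release on an Unknown Social Network

Claude

*Autonomous unpublished manuscript*

A firm that releases a limited quantity of a new product seldom knows who influences whom in its market. We study a monopolist who sells $n$ units over a finite, undiscounted horizon to $\Theta(n)$ consumers, who adopt according to a Markovian Bass model on a weighted directed network. The network, market size, innovation rates and price sensitivity are unknown. We assume an exponential price response, scarce stock, and known bounds on the scalar parameters and on the total influence that each consumer receives. Prices may change continuously and may be negative.

Against an oracle who knows the network and sees who buys, the minimax regret is governed by the reach $\Delta$ of the most influential consumer. It is $\Theta(\ln^2 n)$ when $\Delta$ is bounded, and $\Theta(\min\{\sqrt\Delta,n^{1/3}\})$ when $\Delta$ is a fixed positive power of $n$. In homogeneous Bass markets it is $\Theta(\ln n)$. One policy attains all these rates without price experiments. In contrast, every smooth regular price response whose sensitivity varies above the myopic price forces regret $\Omega(n^{4/5})$ on some pair of homogeneous markets.

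*Key words:* Bass adoption model, Social networks, Limited inventory, Demand learning

## 1. Introduction

Sneakers and collectibles are often launched in a fixed quantity for a fixed time. Their demand spreads by word of mouth, and one purchase by a celebrity can move the whole market. The seller has a single launch from which to learn how this works.

Zhang, Ahn and Uichanco (2022) use such launches to motivate their Markovian Bass model. They argue that learning can occur for free, and they state an $\mathcal O(\ln m)$ regret bound for a market of size $m$. Their model has unlimited stock and identical consumers. In that setting the best launch price depends on late demand, about which early sales say little. Agrawal, Yin and Zeevi (2021) turn this into an $\Omega(m^{2/3})$ lower bound, under mild restrictions on the policy, and they question the logarithmic claim.

This leaves open when a seller can learn cheaply about a new product, and whether doing so requires a simple diffusion model. We answer these questions for limited releases. Our model has about $m^2$ unknown influence weights, and the seller observes fewer than $m$ sales. The main contributions are as follows.

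- *Minimax regret on an unknown network.* Under an exponential price response, scarce stock and the bounds of Assumption 1, we prove the following matching upper and lower bounds.

| Class of markets | Minimax regret |
|---|---|
| Homogeneous Markovian Bass | $\Theta(\ln n)$ |
| Networks with bounded reach | $\Theta(\ln^2 n)$ |
| Networks with reach $n^\gamma$, for fixed $0<\gamma\le 2/3$ | $\Theta(n^{\gamma/2})$ |
| Networks with unrestricted reach | $\Theta(n^{1/3})$ |

- *A policy without exploration.* A single policy attains every row. It forecasts current demand and prices so that sales follow a target pace. It never estimates the network.
- *The role of the price response.* If price sensitivity varies above the myopic price, then two candidate Bass markets already force regret $\Omega(n^{4/5})$. This holds even when the seller knows the price response.

### 1.1. Review of related literature

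**1.1.1. Adoption models.** Robinson and Lakhani (1975) added an exponential price response to the model of Bass (1969). In that deterministic model the optimal undiscounted sales rate is constant (Dolan and Jeuland 1981). Bouhmady, Raissi and Serhani (2026) obtain the corresponding price formula under a price band and a sales target. Fibich and Gibori (2010) study Bass diffusion on networks, and we use master equations of their kind. These papers take demand as known.

**1.1.2. Pricing with learning.** The closest works are Zhang et al. (2022) and Agrawal et al. (2021). We use the closed-form value function of the former, which extends that of Gallego and van Ryzin (1994), but none of their regret bounds. The latter obtain regret $\tilde{\mathcal O}(m^{2/3})$ in a homogeneous market with unlimited stock, known size and known price sensitivity. Our Theorem 3 adapts their idea of two markets that look alike at launch.

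For limited stock and stationary demand, see Besbes and Zeevi (2009), Araman and Caldentey (2009), Farias and Van Roy (2010), and Wang, Deng and Ye (2014). Den Boer and Zwart (2015) obtain squared-logarithmic regret for parametric demand over repeated seasons. We know of no published regret bound for a limited stock sold through an unknown diffusion.

**1.1.3. Learning and control of stochastic processes.** Baek et al. (2021) show that the size of a Bass market cannot be estimated early in the diffusion. Our policy does not need such an estimate.

Several of our tools are classical:

- Expressing a control loss as a relative entropy is standard in linearly solvable control (Todorov 2009).
- Mixtures and Fano's inequality are used as in Yang and Barron (1999).
- Choosing an input so that the predicted output meets a target recalls adaptive regulation (Lai and Robbins 1979) and posterior matching (Shayevitz and Feder 2011).
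- Our main forecast is a kernel intensity estimator (Ramlau-Hansen 1983) with a Legendre kernel (Tsybakov 2009).
- The generator and coupling estimates behind Lemma 1 are of a standard type for particle systems (Liggett 1985).

### 1.2. Preliminaries

Except in Theorem 3, $c$ and $C$ denote positive constants that depend only on the constants of Assumption 1. Their values may change between lines, and $n$ is larger than such a constant. Put
$$\chi(y)=e^y-1-y,\qquad \varphi(\mu,\lambda)=\mu\ln(\mu/\lambda)-\mu+\lambda,$$
with $\varphi(0,\lambda)=\lambda$. For $\mu,\lambda>0$ we have $\varphi(\mu,\lambda)=\mu\,\chi(\ln(\lambda/\mu))\ge0$. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information.

## 2. The model

### 2.1. The network demand model

The seller has $n$ units, and time is scaled so that the horizon is $[0,1]$. There are $m$ consumers. Suppose that stock remains, the set of adopters is $S$, and the price is $r$. Then consumer $i\notin S$ buys at rate
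$$\Big(p_i+\sum_{j\in S}q_{ij}\Big)e^{-br}.$$
Here $p_i$ is her innovation rate and $q_{ij}\ge0$ is the influence of $j$ on her, with $q_{ii}=0$. The total rate at price zero is
$$\xi(S)=\sum_{i\notin S}\Big(p_i+\sum_{j\in S}q_{ij}\Big).$$
The Markovian Bass model is the *homogeneous* case, in which $p_i=p$ and $q_{ij}=q/m$ for $i\ne j$.

**Assumption 1.** *The seller knows constants $1<m_-\le m_+$, $0<p_-<p_+$, $0<b_-\le b_+$, $\bar q>0$ and $\rho\in(0,1)$, where $m_+$ is an integer and $(m_+-1)p_-\ge e/\rho$. The market satisfies:*

*i. (Ranges.) $m_-n\le m\le m_+n$, $b\in[b_-,b_+]$, and $p_i\in[p_-,p_+]$ for all $i$.*

*ii. (Bounded susceptibility.) $\sum_jq_{ij}\le\bar q$ for all $i$. In the homogeneous case we take $q\le\bar q$.*

*iii. (Scarcity.) $\xi(S)\ge e(|S|+1)/\rho$ whenever $|S|<n$.*

For the last unit, condition (iii) says that demand at the myopic price $1/b$ exceeds the even pace $n$ by a fixed factor. It holds automatically when $m=m_+n$.

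The network has *reach at most $\Delta$* if $\sum_iq_{ij}\le\bar q\Delta$ for every $j$. We take $2\le\Delta\le m_+n$, and the largest value imposes no restriction. Put
$$a_-=(m_--1)p_-,\qquad a_+=m_+(p_++\bar q),\qquad \Lambda=\max\{1,p_++2\bar q\}.$$
Then $\xi(S)\le a_+n$ for all $S$, and $\xi(S)\ge a_-n$ when $|S|<n$.

Price multiplies all individual rates by the same factor, so it acts as a clock. Let $(X_u)_{u\ge0}$ be the set of adopters at price zero with unlimited stock. Until the stock runs out, the set of adopters at time $t$ is $X_{u_t}$, where
$$u_t=\int_0^te^{-br_s}\,ds$$
is the *effort time*. The order $O$ in which consumers enter $X$ does not depend on prices.

Let $\xi_j$ be the value of $\xi$ after $j$ adoptions. Given $O$, the holding times of $X$ are independent exponentials with rates $\xi_j$. Hence the number of sales $D_t$ has intensity
$$\mu_t=\xi_{D_{t-}}e^{-br_t}\mathbf 1\{D_{t-}<n\},$$
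whether or not we condition on $O$. We write $t_1<t_2<\cdots$ for the sale times and $N=D_1$.

The next lemma shows that, on every network, $\xi(X_u)$ is locally close to a polynomial.

**Lemma 1.** *Suppose that Assumption 1(i)–(ii) holds and the reach is at most $\Delta$. Start $X$ from any set. For each $k\ge1$ there is a polynomial $f$ of degree less than $k$ such that, for $0\le u\le\Delta^{-1/2}$,*
$$\mathbb E\big(\xi(X_u)-f(u)\big)^2\le C\big(n\Delta u+n^2(2\Lambda u)^{2k}\big).$$
*In the same range, $\mathrm{Var}\,|X_u\cap A|\le C|A|$ for every set $A$ of consumers.*

### 2.2. The seller's problem

A policy $\pi$ chooses real prices predictably from past sale times and a private random seed. Its prices must be bounded, but the bound may depend on $\pi$ and $n$. As in Zhang et al. (2022), negative prices are allowed. Unsold units have no value, so the expected revenue is $R(\pi)=\mathbb E\sum_{j\le N}r_{t_j}$.

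The oracle knows the market and also observes who buys. Let $R^*$ be its optimal expected revenue, and put
$$\mathrm{Regret}(\pi)=R^*-R(\pi).$$
Let $\mathcal R_n(\Delta)$ be the minimax regret over all markets that satisfy Assumption 1 and have reach at most $\Delta$. Let $\mathcal R_n^{\rm Bass}$ be the minimax regret over homogeneous markets that satisfy Assumption 1.

## 3. Pricing with complete information

The oracle's dynamic program has exponentially many states. We solve it up to an additive constant by comparison with simpler markets.

For a positive sequence $\zeta=(\zeta_0,\dots,\zeta_{n-1})$, define
$$V^\zeta(d,s)=\ln\sum_{k=0}^{n-d}\frac{(s/e)^k}{k!}\prod_{i=d}^{d+k-1}\zeta_i,\qquad \lambda^\zeta_t=\partial_sV^\zeta(D_{t-},1-t).$$
This is the value function of Zhang et al. (2022, Corollary 1), truncated at $n$ sales. We call $\lambda^\zeta$ a *target pace*, and we measure a policy's deviation from it by
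$$K^\zeta(\pi)=\mathbb E\int_0^1\varphi(\mu_t,\lambda_t^\zeta)\,dt .$$

We use the two sequences $\zeta_j^+=a_+n$ and $\zeta_j^-=e(j+1)/\sqrt\rho$, and we write $\lambda^\pm$ and $K^\pm$ for the corresponding objects. Neither sequence depends on the unknown market. Finally, let
$$\Phi=\mathbb E\sum_{j<n}\ln\xi_j-n-\ln n!,\qquad \delta=-\ln(1-\sqrt\rho),\qquad c_\rho=\tfrac12\ln(1/\rho).$$

**Proposition 1.** *Under Assumption 1, $\Phi\le bR^*\le\Phi+\delta$. Moreover, every policy satisfies*
$$K^-(\pi)+c_\rho\,\mathbb E(n-N)-\delta\ \le\ b\,\mathrm{Regret}(\pi)\ \le\ K^+(\pi)+\delta. \tag{3.1}$$

Thus an oracle that keeps the sales rate equal to $\lambda_t^+$ loses at most $\delta/b$. To do so it needs only $b$ and the current value of $\xi$.

## 4. Data-driven pricing with an unknown network

### 4.1. Demand forecasts

A *forecast* $h$ consists of a candidate sensitivity $b_h$ and a process $\xi^h_t\in[a_-n,a_+n]$ computed from the history before $t$. It predicts the sales rate
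$$\mu^h_t=\xi_t^he^{-b_hr_t}\mathbf 1\{D_{t-}<n\}.$$
We use three finite families. In each, $b_h$ ranges over a grid of mesh $n^{-4}$ in $[b_-,b_+]$, and forecasts are truncated to $[a_-n,a_+n]$.

**Extrapolation forecasts.** There is one for each $b_h$ and each power of two $\Delta\in[2,2m_+n]$. It uses the clock $v_t=\int_0^te^{-b_hr_s}ds$. At clock time $v>1/n$, its window and order are
$$w=\min\Big\{v,\frac1{2\Lambda\sqrt\Delta}\Big\},\qquad k=\Big\lceil\frac{\ln n}{2\ln(1/(2\Lambda w))}\Big\rceil. \tag{4.1}$$
Let $\kappa_k(s)=\sum_{l<k}(2l+1)P_l(2s-1)$, where $P_l$ is the $l$th Legendre polynomial. Orthogonality gives
$$\int_0^1\kappa_kf=f(1)\ \text{ if }\deg f<k,\qquad \int_0^1\kappa_k^2=k^2. \tag{4.2}$$
Before truncation, the forecast is
$$\hat\xi(v)=\frac1w\sum_{j:\ v-w<v_{t_j}<v}\kappa_k\Big(1-\frac{v-v_{t_j}}{w}\Big).$$
For $v\le1/n$ it is $a_-n$.

**Bass forecasts.** These are $\xi^h_t=(m'-D_{t-})(p'+q'D_{t-}/m')$. Here $m'$ is an integer in $[m_-n,m_+n]$, and $(p',q')$ lies on a grid of mesh $1/n$ in $[p_-,p_+]\times[0,\bar q]$.

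**Bounded-variation forecasts.** Under any probability measure, the monotone $[0,1]$-valued functions on the line have an $\varepsilon$-net in $L^2$ of size at most $e^{C/\varepsilon}$ (van der Vaart and Wellner 1996, Theorem 2.7.5). Take such a net for the uniform measure on $\{0,\dots,n-1\}$ and $\varepsilon=n^{-1/3}$. The forecasts are $\xi_t^h=a_+n\,(f_1-f_2)(D_{t-})$, with $f_1$ and $f_2$ in the net.

### 4.2. The pricing policy

Give each family total weight $1/3$, divided equally among its members. Let $\omega_h$ be the weight of $h$.

**Algorithm 1 (PACE).** At each time $t$ at which stock remains:

1. Compute the weights $W_h(t)=\omega_h\big(\prod_{t_j<t}\mu^h_{t_j}\big)\exp\big(-\int_0^t\mu_s^h\,ds\big)$.
2. Post the unique price $r_t$ at which the weighted forecast equals the target pace:
$$\frac{\sum_hW_h(t)\,\xi^h_te^{-b_hr_t}}{\sum_hW_h(t)}=\lambda^+_t. \tag{4.3}$$

Between sales, the weights and clocks solve a finite system of differential equations. Each forecast is piecewise Lipschitz in its own strictly increasing clock, with finitely many pieces. The system can therefore be solved uniquely, piece by piece.

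The first two families have polynomially many members, while the third has $e^{\mathcal O(n^{1/3})}$. If $b$ and $\Delta$ are known, one extrapolation forecast suffices for the first bound in Theorem 2. The price is then simply $r_t=b^{-1}\ln(\xi_t^h/\lambda_t^+)$.

## 5. Analysis of regret

We first bound the regret of PACE by the error of any one forecast.

**Proposition 2.** *Under Assumption 1, the prices of PACE lie in $[-C,C\ln n]$. Let $h$ be a forecast with $|b_h-b|\le n^{-4}$, whose choice may depend on the order $O$. Then*
$$K^+(\mathrm{PACE})\le C+\mathbb E\ln\frac1{\omega_h}+\frac C{n^2}\,\mathbb E\int_0^1\mu_t\big(\xi_{D_{t-}}-\xi_t^h\big)^2dt. \tag{5.1}$$

Before applying this bound, we state the limits that every policy faces.

**Theorem 1.** *Under Assumption 1, for $2\le\Delta\le m_+n$,*
$$\mathcal R_n(\Delta)\ge c\Big(\ln^2n+\min\{\sqrt\Delta,\,n^{1/3}\}\Big),\qquad \mathcal R_n^{\rm Bass}\ge c\ln n .$$
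*These bounds hold even if the seller knows $m$ and $b$ and observes the names of the buyers.*

The proof uses (3.1) to show that regret is at least proportional to the information that sales reveal about the market. The term $\ln^2n$ comes from about $\ln n$ hidden communities, each revealing about $\ln n$ digits of its size. The other term comes from influencers whom the seller cannot recognize when they buy.

### 5.1. Regret of PACE

**Theorem 2.** *Under Assumption 1, on every network with reach at most $\Delta$, where $2\le\Delta\le m_+n$,*
$$\mathrm{Regret}(\mathrm{PACE})\le C\min\Big\{\sqrt\Delta\,\Big(\frac{\ln n}{\ln\Delta}\Big)^2,\ n^{1/3}\Big\}.$$
*In a homogeneous market, $\mathrm{Regret}(\mathrm{PACE})\le C\ln n$. The policy does not need to know $\Delta$.*

Theorems 1 and 2 together give the following orders.

**Corollary 1.** *Under Assumption 1, $\mathcal R_n^{\rm Bass}=\Theta(\ln n)$. For fixed $\Delta\ge2$, $\mathcal R_n(\Delta)=\Theta(\ln^2n)$. For fixed $\gamma\in(0,1]$, $\mathcal R_n(n^\gamma)=\Theta(n^{\min\{\gamma/2,\,1/3\}})$. With unrestricted reach, the minimax regret is $\Theta(n^{1/3})$.*

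When $\Delta$ is unbounded but grows more slowly than every power of $n$, the two theorems leave a gap of at most a factor $\mathcal O(\ln^2n)$.

### 5.2. Other marketing effort functions

Now replace $e^{-br}$ by a known function $x(r)$ on an open interval of prices. Each policy uses a compact subset of that interval. Call $x$ *regular* if it is positive and twice continuously differentiable, with $x'<0$ and $2x'^2-xx''>0$. These are the monotonicity and curvature conditions used by Zhang et al. (2022).

The price sensitivity is $b(r)=-x'(r)/x(r)$, which is constant exactly when $x$ is exponential. Prices above the myopic price are those with $rb(r)>1$.

**Theorem 3.** *Let $x$ be regular, and suppose that $r_0b(r_0)>1$ and $b'(r_0)\ne0$ at some price $r_0$. Then there are an integer $M$, a constant $c>0$, and two homogeneous markets of sizes $Mn$ and $2Mn$, with $p$ and $q$ independent of $n$, that have the following property. For all large $n$, every policy with stock $n$ has regret at least $cn^{4/5}$ in one of the two markets.*

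The stock binds in both markets, so scarcity alone does not make learning cheap.

### 5.3. Why learning is cheap

With an exponential response, the price paid at sale $j+1$ satisfies $br=\ln\xi_j-\ln\mu$. Every policy that sells out collects the same total $\sum_j\ln\xi_j$, because prices cannot change the order of adoption. The remaining decision is the pace, and one pace is nearly optimal on every network. The seller therefore needs to know present demand only. Under the conditions of Theorem 3, the best pace at launch depends on future demand.

This also sheds light on the homogeneous model with unlimited stock. There $bR^*=\ln\sum_{k\le m}Z_k$, where $Z_k=e^{-k}\xi_0\cdots\xi_{k-1}/k!$ (Zhang et al. 2022, Corollary 1). Suppose that the seller is told an index $n$ maximizing $Z_k$, and that Assumption 1(i)–(ii) holds for this $n$. Then $\Phi=\ln Z_n\ge bR^*-\ln(m+1)$. Our bound $bR(\mathrm{PACE})\ge\Phi-C\ln n$ does not use scarcity. Hence, given this one sales target, PACE has regret $\mathcal O(\ln m)$ in the unlimited-stock model.

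## 6. Conclusion

For a scarce release with exponential price response, and under the bounds of Assumption 1, not knowing a network of bounded reach costs $\Theta(\ln^2n)$ in the worst case. Hidden influencers raise this cost, but never above order $n^{1/3}$. Neither guarantee requires price experiments.

We have not determined the exact logarithmic factor for slowly growing reach. We have also not given a polynomial-size policy that attains the $n^{1/3}$ bound. Discounting and limits on price changes are outside our analysis.

# Electronic companion: Proofs

We use two standard facts about counting processes (Brémaud 1981). First, for bounded predictable $g$,
$$\mathbb E\sum_{j\le N}g_{t_j}=\mathbb E\int_0^1g_t\mu_t\,dt. \tag{E.1}$$
Second, the likelihood of the sale times under an intensity $\nu$ is
$$\ell(\nu)=\Big(\prod_{j\le N}\nu_{t_j}\Big)\exp\Big(-\int_0^1\nu_t\,dt\Big).$$
Together these give $\mathbb E\ln(\ell(\mu)/\ell(\nu))=\mathbb E\int_0^1\varphi(\mu_t,\nu_t)\,dt$. We apply this only to intensities that vanish after a stock-out and are bounded away from zero and infinity before it.

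## EC.1. Proof of Lemma 1

**The mean.** Let $\mathcal L$ be the generator of $X$. Let $y_A$ be the indicator that nobody in $A$ has adopted. Then
$$\mathcal Ly_A=-\sum_{i\in A}\Big(p_i+\sum_jq_{ij}\Big)y_A+\sum_{i\in A}\sum_jq_{ij}\,y_{A\cup\{j\}}.$$
The sets on the right have size at most $|A|+1$, and the absolute values of the coefficients sum to at most $|A|\Lambda$. By induction, $|\mathcal L^ky_{\{i\}}|\le k!\,\Lambda^k$.

Since $\xi=-\sum_i\mathcal Ly_{\{i\}}$, the function $g(u)=\mathbb E\xi(X_u)$ satisfies $|g^{(k)}|\le m(k+1)!\,\Lambda^{k+1}$. Let $f$ be its Taylor polynomial of degree less than $k$ at zero. Then
$$|g(u)-f(u)|\le m\Lambda(k+1)(\Lambda u)^k\le Cn(2\Lambda u)^k. \tag{E.2}$$

**The variance.** Let $Q=(q_{ij})$. Its squared spectral norm is at most its largest row sum times its largest column sum. Thus $\|Q\|_2\le\bar q\sqrt\Delta$.

Couple copies $X\subseteq X'$ started from $S$ and $S\cup\{j\}$ as follows. Every $i\notin X$ joins $X$ at her usual rate, and she joins $X'$ at the same moment if she is not already there. In addition, every $i\notin X'$ joins $X'$ alone at rate $\sum_{l\in X'\setminus X}q_{il}$.

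The probabilities $d_i(u)=\mathbb P(i\in X'_u\setminus X_u)$ satisfy $d'\le Qd$ and $d(0)=e_j$. Since $Q\ge0$, it follows that $d(u)\le e^{uQ}e_j$.

Let $F$ be a function that changes by at most $\alpha_i$ when consumer $i$ is added to a set. Put $F_u(S)=\mathbb E[F(X_u)\mid X_0=S]$. The coupling gives
$$|F_u(S\cup\{j\})-F_u(S)|\le\alpha^\top e^{uQ}e_j .$$
Each consumer adopts at rate at most $\Lambda$. Hence, for $u\le\Delta^{-1/2}$, the quadratic variation of the martingale $s\mapsto F_{u-s}(X_s)$ gives
$$\mathrm{Var}\,F(X_u)\le\Lambda\int_0^u\|\alpha^\top e^{sQ}\|_2^2\,ds\le\Lambda u\,e^{2\bar q}\|\alpha\|_2^2 .$$

For $F=\xi$, take $\alpha_j=\Lambda+\sum_iq_{ij}$. Then $\|\alpha\|_2\le\sqrt m(\Lambda+\|Q\|_2)$, so $\mathrm{Var}\,\xi(X_u)\le Cn\Delta u$. With (E.2), this proves the first claim. For the second, take $F(S)=|S\cap A|$ and let $\alpha$ be the indicator vector of $A$. ∎

## EC.2. Proof of Proposition 1

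The following calculation applies to any bounded predictable prices, including prices that depend on $O$. It therefore covers the oracle.

For $d<n$, differentiating the definition of $V^\zeta$ gives
$$\partial_sV^\zeta(d,s)=\frac{\zeta_d}{e}\exp\big(V^\zeta(d+1,s)-V^\zeta(d,s)\big).$$
Thus $V^\zeta(D_t,1-t)$ decreases at rate $\lambda^\zeta_t$ between sales, and it jumps by $1+\ln(\lambda^\zeta_{t_{j+1}}/\zeta_j)$ at sale $j+1$. It equals zero at $t=1$. Therefore
$$0=V^\zeta(0,1)-\int_0^1\lambda_t^\zeta\,dt+\sum_{j<N}\Big(1+\ln\frac{\lambda^\zeta_{t_{j+1}}}{\zeta_j}\Big).$$
Add this to the identity $b\sum_{j<N}r_{t_{j+1}}=\sum_{j<N}\ln(\xi_j/\mu_{t_{j+1}})$ and apply (E.1). The result is
$$bR(\pi)=V^\zeta(0,1)+\mathbb E\sum_{j<N}\ln\frac{\xi_j}{\zeta_j}-K^\zeta(\pi). \tag{E.3}$$

**The sequence $\zeta^+$.** Every term $\ln(\xi_j/\zeta_j^+)$ is nonpositive. Keeping only the term $k=n$ in the definition of $V^\zeta$ gives $V^{\zeta^+}(0,1)\ge\sum_{j<n}\ln\zeta_j^+-n-\ln n!$. Hence
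$$bR(\pi)\ge\Phi-K^+(\pi). \tag{E.4}$$

**The sequence $\zeta^-$.** By scarcity, every term $\ln(\xi_j/\zeta_j^-)$ is at least $c_\rho$. Also,
$$V^{\zeta^-}(0,1)=\ln\sum_{k\le n}\rho^{-k/2}\le nc_\rho+\delta,\qquad \sum_{j<n}\ln\zeta^-_j=n+\ln n!+nc_\rho .$$
Hence
$$bR(\pi)\le\Phi+\delta-c_\rho\,\mathbb E(n-N)-K^-(\pi). \tag{E.5}$$

The oracle can set $\mu_t=\lambda_t^+$, so (E.4) gives $bR^*\ge\Phi$. Inequality (E.5) gives $bR^*\le\Phi+\delta$. Combining these two bounds with (E.4) and (E.5) proves (3.1). ∎

## EC.3. Proof of Proposition 2

**Price range.** Let $a=a_+n/e\ge1$ and $B_k(y)=\sum_{i\le k}y^i/i!$. With $k\ge1$ units and time $s\le1$ remaining, the target pace is $aB_{k-1}(as)/B_k(as)$. Since $B_{k-1}(y)\le B_k(y)\le(1+y)B_{k-1}(y)$, we have
$$\tfrac12\le\lambda_t^+\le a_+n/e .$$
The left side of (4.3) is at least $a_-ne^{-b_-r}$ for $r\le0$, and at most $a_+ne^{-b_-r}$ for $r\ge0$. Hence $-C\le r_t\le C\ln n$.

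**The total weight.** By (4.3), $\ln\sum_hW_h$ has derivative $-\lambda_t^+$ between sales and jumps by $\ln\lambda_t^+$ at a sale. It starts at zero. Therefore
$$\ell(\lambda^+)=\sum_{h'}\omega_{h'}\ell(\mu^{h'})\ge\omega_h\ell(\mu^h).$$
Take logarithms and then expectations, conditioning first on $O$. This gives
$$K^+\le\mathbb E\ln\frac1{\omega_h}+\mathbb E\int_0^1\varphi(\mu_t,\mu_t^h)\,dt .$$
While stock remains,
$$\ln\frac{\mu_t^h}{\mu_t}=\ln\frac{\xi_t^h}{\xi_{D_{t-}}}+(b-b_h)r_t$$
is bounded by a constant. Consequently,
$$\varphi(\mu_t,\mu_t^h)\le C\mu_t\Big(\frac{(\xi_{D_{t-}}-\xi_t^h)^2}{n^2}+\frac1n\Big).$$
Since $\mathbb E\int_0^1\mu_t\,dt\le n$, we obtain (5.1). ∎

## EC.4. Proof of Theorem 1

Fix $b$ and take $m=m_+n$, so that scarcity is automatic.

It suffices to treat policies that do not observe names. To see this, relabel the consumers uniformly at random. The resulting sequence of names is a uniform permutation, independent of the original network, its order and its holding times. It can therefore be included in the private seed. Relabeling does not change $R^*$.

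Fix a policy, and draw the network uniformly from a finite family. Let $\bar R$ be the largest value of $b\,\mathrm{Regret}(\pi)$ over the family. Let $Y$ consist of the seed and the sale times. All prices are functions of $Y$.

**Claim EC.1.** *If $Z$ is any function of the network and its order $O$, then*
$$I(Z;Y)\le\bar R+\delta,\qquad \mathbb E(n-N)\le(\bar R+\delta)/c_\rho .$$

*Proof.* Let $\mathbb Q$ be the joint law of the seed and an independent sales process with intensity $\lambda^-$. This law depends on neither the network nor $O$. Given both, the law of $Y$ has density $\ell(\mu)/\ell(\lambda^-)$ with respect to $\mathbb Q$. Its average relative entropy from $\mathbb Q$ is therefore the average of $K^-(\pi)$.

Mutual information is at most the average relative entropy from any fixed law. Data processing and (3.1) give the first bound, and (3.1) gives the second. ∎

### Step 1: Distinguishable adoption curves

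Let $u_0=1/(4a_+)$, and call $u\mapsto\mathbb E|X_u|$ the *mean curve* of a network.

**Claim EC.2.** *Suppose that the family has $J$ networks, each of reach at most $2$. Let $\mathcal U\subset[0,u_0]$ have at most $1+\ln n$ points. If any two mean curves differ by at least $n^{3/4}$ somewhere in $\mathcal U$, then $\bar R\ge c\min\{n,\ln J\}-C$.*

*Proof.* We may assume that $\bar R+\delta\le c_\rho n/8$. Then Claim EC.1 and Markov's inequality give $\mathbb P(N<n/2)\le1/4$.

By Lemma 1 and Chebyshev's inequality, with probability $1-\mathcal O(n^{-1/2}\ln n)$, every count $|X_u|$ with $u\in\mathcal U$ is at distance less than $n^{3/4}/2$ from its mean. The means are at most $a_+nu_0=n/4$, so these counts are then below $n/2$.

The seller knows $b$ and can compute the effort time of each sale. She thus observes $\min\{N,|X_u|\}$ for every $u$. It follows that she can identify the network with probability at least $1/2$. Fano's inequality gives $I(\text{network};Y)\ge\frac12\ln J-\ln2$, and Claim EC.1 completes the proof. ∎

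### Step 2: The bounds $\ln n$ and $\ln^2n$

Choose constants $\beta$ and $0<\gamma'<\gamma''$ so that, for every $\gamma\in[\gamma',\gamma'']$,
$$p=\frac\beta{1+\gamma}\in[p_-,p_+],\qquad q=\frac{\beta\gamma}{1+\gamma}\le\bar q .$$
For example, take $\beta=p_+$ and $\gamma''$ small. A *community of type $\gamma$ and size $s$* is an isolated homogeneous market of $s$ consumers with these coefficients.

If $A_u$ is its fraction of adopters, then
$$\frac d{du}\mathbb EA_u=(1-\mathbb EA_u)(p+q\,\mathbb EA_u)-q\,\mathrm{Var}A_u .$$
Lemma 1 gives $\mathrm{Var}A_u\le C/s$ on $[0,u_0]$. By Gronwall's inequality, $\mathbb EA_u$ is within $C/s$ of the deterministic Bass curve. The expected number of non-adopters is therefore
$$s\,\frac{(1+\gamma)z}{1+\gamma z}+\mathcal O(1),\qquad z=e^{-\beta u}. \tag{E.6}$$

**One community.** Take $s=m$, and let $\gamma$ range over a grid of spacing $n^{-1/8}$. At $u=u_0$, the fraction in (E.6) has derivative in $\gamma$ bounded away from zero. Claim EC.2 applies with $J\ge cn^{1/8}$ and $\mathcal U=\{u_0\}$. This gives $\mathcal R_n^{\rm Bass}\ge c\ln n$.

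**Many communities.** Let $k=\lfloor\theta\ln n\rfloor$, where $\theta\in(0,1)$ is a constant chosen below. Use $k+1$ communities whose types $\gamma_0,\dots,\gamma_k$ are equally spaced from $\gamma'$ to $\gamma''$. Let each of the sizes $s_1,\dots,s_k$ range over the positive multiples of $\lceil n^{7/8}\rceil$ not exceeding $m/(k+1)$. The remaining consumers form community $0$. These networks have reach at most $2$, and their number is $J\ge n^{k/9}$.

Take two of them, and let $d_0,\dots,d_k$ be the differences between their community sizes. By (E.6), their mean curves differ in absolute value by
$$\frac{z\,|P(z)|}{\prod_l(1+\gamma_lz)}+\mathcal O(k),\qquad P(z)=\sum_ld_l(1+\gamma_l)\prod_{i\ne l}(1+\gamma_iz).$$
The polynomial $P$ has degree at most $k$.

For $k+1$ equally spaced points $x_i$ spanning an interval of length $L$,
$$\prod_{i\ne l}|x_l-x_i|=(L/k)^k\,l!\,(k-l)!\ge(L/2e)^k. \tag{E.7}$$
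Let $z_0,\dots,z_k$ be equally spaced from $e^{-\beta u_0}$ to $1$, and let $\mathcal U$ be the corresponding effort times. Lagrange interpolation and (E.7) give
$$|P(-1/\gamma_l)|\le C^k\max_i|P(z_i)|.$$
Applying (E.7) to the types gives
$$|P(-1/\gamma_l)|=|d_l|(1+\gamma_l)\prod_{i\ne l}\Big|1-\frac{\gamma_i}{\gamma_l}\Big|\ge C^{-k}|d_l|.$$

Some $|d_l|$ is at least $n^{7/8}$. The two mean curves therefore differ somewhere in $\mathcal U$ by at least $C_0^{-k}n^{7/8}-Ck$, where $C_0$ does not depend on $\theta$. Choose $\theta$ with $\theta\ln C_0\le1/16$. The difference is then at least $n^{3/4}$. Claim EC.2 gives $\mathcal R_n(\Delta)\ge c\ln^2n$ for every $\Delta\ge2$.

### Step 3: Prices with small regret reveal demand

Let $\tilde\xi_j$ be $n\exp(br_{t_{j+1}})$, truncated to $[a_-n,a_+n]$. If sale $j+1$ does not occur, let $\tilde\xi_j=a_-n$. These estimates are functions of $Y$.

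**Claim EC.3.** $\ n^{-2}\,\mathbb E\sum_{j<n}(\tilde\xi_j-\xi_j)^2\le C(\bar R+\ln n)$.

*Proof.* By (E.1),
$$\mathbb E\int_0^1\varphi(\mu_t,n)\,dt=\mathbb E\sum_{j<N}\ln\frac{\xi_j}n-bR(\pi)+\mathbb E(n-N).$$
Each $|\ln(\xi_j/n)|$ is bounded by a constant. Stirling's bound gives
$$\mathbb E\sum_{j<n}\ln\frac{\xi_j}n\le\Phi+1+\tfrac12\ln n .$$
Since $\Phi\le bR^*$, Claim EC.1 shows that $\mathbb E\int_0^1\varphi(\mu_t,n)\,dt\le C(\bar R+\ln n)$.

By (E.1) again, this expectation is at least
$$\mathbb E\sum_{j<N}\chi\Big(\ln\frac{n\exp(br_{t_{j+1}})}{\xi_j}\Big).$$
Since $\chi(y)\ge c\min\{y^2,1\}$, each summand is at least $c(\tilde\xi_j-\xi_j)^2/n^2$. The indices $j\ge N$ contribute at most $C\,\mathbb E(n-N)$ to the quantity in the claim. ∎

### Step 4: Hidden influencers

Put $\Delta_0=\min\{\Delta,n^{2/3}\}$. We show that $\bar R\ge c\sqrt{\Delta_0}$ for a family consisting of one network. By Step 2, only the case $\sqrt{\Delta_0}\ge\ln^2n$ is needed. We may also assume that $\bar R\le\sqrt{\Delta_0}$.

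Designate $G=\lceil m/\Delta_0\rceil\le m/2$ consumers as influencers. Set $p_i=p_-$. Set $q_{ij}=\bar q/G$ when $j$ is an influencer and $i\ne j$, and $q_{ij}=0$ otherwise. The reach is at most $m/G\le\Delta$.

All non-adopters have the same purchase rate, so $O$ is uniform. If $H_j$ counts the influencers among the first $j$ adopters, then
$$\xi_j=(m-j)(p_-+\bar qH_j/G).$$
Solve this equation for $H_j$, replace $\xi_j$ by $\tilde\xi_j$, and round to a nearest integer $\tilde H_j$. Since $H_j$ is an integer, rounding at most doubles the error. Claim EC.3 gives
$$\frac1n\sum_{j<n}\mathbb E(\tilde H_j-H_j)^2\le\frac{CG^2(\bar R+\ln n)}n\le CE_0,\qquad E_0:=\frac G{\sqrt{\Delta_0}}\ge1 .$$

Let $B=\lfloor\theta\sqrt{\Delta_0}\rfloor$ and $d=\lfloor n/(B+1)\rfloor$, for a new small constant $\theta$. The constants below do not depend on $\theta$. Averaging over offsets shows that some $a\in\{0,\dots,d-1\}$ satisfies
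$$\sum_{i=1}^B\mathbb E(\tilde H_{a+id}-H_{a+id})^2\le CBE_0 .$$
Put $Z=(H_{a+id})_{i=1}^B$.

**Conditional entropy.** An integer random variable $W$ has entropy at most $\frac12\ln(2\pi e(\mathbb EW^2+1/12))$ (Cover and Thomas 2006). Apply this to the $B$ estimation errors. Subadditivity of entropy and concavity of the logarithm give
$$\mathrm{Ent}(Z\mid Y)\le\frac B2\ln(CE_0).$$

**Unconditional entropy.** The influencer indicators along $O$ are distributed as $m$ independent Bernoulli$(G/m)$ variables conditioned to sum to $G$. Since $G$ is a mode of that sum, the conditioning event has probability at least $1/(m+1)$.

Before conditioning, the $B$ increments of $Z$ are independent binomials with variances at least $cG/B$. A binomial with variance $\sigma^2$ has no atom larger than $C/\sigma$. Every value of $Z$ therefore has probability at most $(m+1)(CB/G)^{B/2}$, and
$$\mathrm{Ent}(Z)\ge\frac B2\ln\frac G{CB}-\ln(m+1).$$

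Since $G/B\ge E_0/\theta$, the two entropy bounds give
$$I(Z;Y)\ge\frac B2\ln\frac1{C\theta}-\ln(m+1).$$
Choose $\theta$ so that $\ln(1/(C\theta))\ge2$. Claim EC.1 gives $\bar R\ge B-\ln(m+1)-\delta$. Because $\sqrt{\Delta_0}\ge\ln^2n$, this is at least $\theta\sqrt{\Delta_0}/2$ for large $n$. Together with Step 2, this proves the theorem. ∎

## EC.5. Proof of Theorem 2

By (3.1), it suffices to bound (5.1) for one suitable forecast in each family. In each case, choose $b_h$ within $n^{-4}$ of $b$.

### Extrapolation forecasts

Round $\Delta$ up to a power of two, which changes the claimed bound by at most a constant factor. The corresponding forecast has $\ln(1/\omega_h)\le C\ln n$.

**Comparing the clocks.** For the analysis, let the market continue after selling ends, at price zero and without a stock limit. Let $u(v)$ be the effort time when the forecast's clock reads $v$. The price bounds show that selling ends before the clock exceeds a constant $\bar v$. They also give
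$$|u'(v)-1|\le n^{-3},\qquad |u(v)-v|\le n^{-3}.$$

Put $\xi^\circ(v)=\xi(X_{u(v)-})$. The times $u(v)$ are stopping times for $X$. Hence the counting process $N^\circ(v)=|X_{u(v)}|$ has intensity $\eta(v)=\xi^\circ(v)u'(v)$.

We have $\xi^\circ(v)=\xi(X_v)$ unless $X$ jumps within $n^{-3}$ of $v$. That event has probability at most $Cn^{-2}$. Therefore
$$\mathbb E\big(\xi^\circ(v)-\xi(X_v)\big)^2+\mathbb E\big(\eta(v)-\xi(X_v)\big)^2\le C. \tag{E.8}$$

**The error at one clock time.** Fix $v>1/n$, with $w$ and $k$ as in (4.1). Then $w\le\Delta^{-1/2}$ and $(2\Lambda w)^{2k}\le1/n$.

Apply Lemma 1 conditionally on $X_{v-w}$. With (E.8), it gives a random polynomial $f$ of degree less than $k$ such that
$$\mathbb E\big(\eta(v-w+s)-f(s)\big)^2\le Cn\sqrt\Delta\qquad(0\le s\le w).$$
The same bound holds with $\xi^\circ$ in place of $\eta$. By (4.2),
$$\hat\xi(v)-f(w)=\frac1w\int_0^w\kappa_k\Big(\frac sw\Big)\big[dN^\circ(v-w+s)-\eta(v-w+s)\,ds\big]+\frac1w\int_0^w\kappa_k\Big(\frac sw\Big)\big[\eta(v-w+s)-f(s)\big]ds .$$

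The first term is a martingale integral with a deterministic integrand. Its second moment is at most $Cnk^2/w$. By Cauchy–Schwarz, the second term has second moment at most $Ck^2n\sqrt\Delta$. Since $\sqrt\Delta\le1/w$,
$$\mathbb E\big(\hat\xi(v)-\xi^\circ(v)\big)^2\le Cnk^2/w .$$

**Integrating the error.** While stock remains, truncation can only reduce the error, and $\mu_t\,dt\le Cn\,dv$. Clock times $v\le1/n$ contribute $\mathcal O(1)$ to (5.1). The last term of (5.1) is therefore at most
$$C+C\int_{1/n}^{\bar v}\frac{k^2}{w}\,dv .$$

Let $\bar w=1/(2\Lambda\sqrt\Delta)$. For $v\ge\bar w$ we have $w=\bar w$ and $k=\lceil\ln n/\ln\Delta\rceil$. This range contributes at most $C\sqrt\Delta(\ln n/\ln\Delta)^2$.

For $v<\bar w$ we have $w=v$, and the contribution is at most
$$\int_{1/n}^{\bar w}\Big(2+\frac{\ln^2n}{2\ln^2(1/(2\Lambda v))}\Big)\frac{dv}v\le2\ln n+\frac{\ln^2n}{\ln\Delta}.$$
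For $2\le\Delta\le2m_+n$, both $\ln n$ and $\ln^2n/\ln\Delta$ are at most $C\sqrt\Delta(\ln n/\ln\Delta)^2$. This proves the first bound.

### Bounded-variation forecasts

If $\xi_t^h=\zeta_{D_{t-}}$ for a sequence $\zeta$ that depends only on $O$, then (E.1) gives
$$\mathbb E\int_0^1\mu_t(\xi_{D_{t-}}-\xi_t^h)^2\,dt\le\mathbb E\sum_{j<n}(\xi_j-\zeta_j)^2. \tag{E.9}$$

When a consumer adopts, $\xi$ gains her influence on the remaining consumers and loses her own purchase rate. The initial value plus all the gains is at most $m(p_++\bar q)\le a_+n$. The total loss has the same bound.

Thus $j\mapsto\xi_j/(a_+n)$ is a difference of two nondecreasing $[0,1]$-valued functions. For every $O$, some forecast in the family therefore satisfies
$$n^{-2}\sum_{j<n}(\xi_j-\zeta_j)^2\le Cn\varepsilon^2=Cn^{1/3}.$$
Its weight satisfies $\ln(1/\omega_h)\le Cn^{1/3}$. Hence the regret is at most $Cn^{1/3}$.

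### Bass forecasts

In a homogeneous market, take $m'=m$ and the nearest grid point $(p',q')$. Then $|\xi_j-\zeta_j|\le C$ for all $j<n$, and $\ln(1/\omega_h)\le C\ln n$. By (5.1) and (E.9), the regret is at most $C\ln n$. ∎

## EC.6. Proof of Theorem 3

In this proof, constants depend on $x$ and $r_0$.

Put $\psi=1/x$. Regularity means that $\psi'>0$ and $\psi''>0$, and we have $\psi'/\psi=b(\cdot)$. Let $z_*=1/\psi'(r_0)$. For $z$ near $z_*$, the concave function $r\mapsto r-z\psi(r)$ has a unique maximizer $\varrho(z)$, determined by $z\psi'(\varrho(z))=1$.

The function $\varrho$ is continuously differentiable and strictly decreasing. The maximum value is
$$\Gamma(z)=\varrho(z)-\frac1{b(\varrho(z))}.$$
By the hypotheses, $z_*$ has a compact neighborhood $\mathcal J$ on which $\Gamma>0$ and $b\circ\varrho$ is strictly monotone.

**The two markets.** For an integer $M$, take $m=Mn$ and $p=q=\psi(r_0)/M$. Then
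$$\xi_j=n\,a_M(j/n),\qquad a_M(s)=\psi(r_0)(1-s^2/M^2).$$
Consider the following equation in $\tau$:
$$\int_0^1\frac{\psi(\varrho(\tau/a_M(s)))}{a_M(s)}\,ds=1. \tag{E.10}$$
Its left side is continuous and strictly decreasing in $\tau$. For $M=\infty$, the solution is $\tau=z_*\psi(r_0)$. Hence, for all large $M$, there is a solution $\tau_M$ with $\tau_M/a_M(s)\in\mathcal J$ for all $s\in[0,1]$.

Equation (E.10) is equivalent to
$$\tau=\int_0^1\frac{ds}{b(\varrho(\tau/a_M(s)))}.$$
We have $a_M<a_{2M}$ on $(0,1]$, and $b\circ\varrho$ is strictly monotone. It follows that $\tau_M\ne\tau_{2M}$. Fix such an $M$, and use the markets indexed by $M$ and $2M$.

**A lower bound on regret in each market.** Drop the market index, and put $z_j=\tau/a(j/n)$. Define the loss on unit $j+1$ by
$$L_j=\Gamma(z_j)-\big(r_{t_{j+1}}-z_j\psi(r_{t_{j+1}})\big)\mathbf 1\{j<N\}\ge0 .$$
By (E.1), $\mathbb E\sum_{j<N}\psi(r_{t_{j+1}})/\xi_j$ is the expected time during which stock remains. It is therefore at most $1$. Multiplying this inequality by $n\tau$ gives
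$$R(\pi)\le n\tau+\sum_{j<n}\Gamma(z_j)-\mathbb E\sum_{j<n}L_j .$$

The oracle can charge $\varrho(z_j)$ for unit $j+1$. The waiting times are then independent exponentials with means of order $1/n$. By (E.10), these means sum to $1+\mathcal O(1/n)$. Chebyshev's inequality gives $\mathbb P(n-N>i)\le\min\{1,Cn/i^2\}$, so $\mathbb E(n-N)\le C\sqrt n$. Hence
$$R^*\ge\sum_{j<n}\varrho(z_j)-C\sqrt n\ge n\tau+\sum_{j<n}\Gamma(z_j)-C\sqrt n .$$
We conclude that
$$\mathrm{Regret}(\pi)\ge\mathbb E\sum_{j<n}L_j-C\sqrt n. \tag{E.11}$$

**Comparing the markets.** Let $k=\lfloor\theta n^{4/5}\rfloor$ for a small constant $\theta$. The markets have the same $a(0)$ and different values of $\tau$. For large $n$ and all $j<k$, their prices $\varrho(z_j)$ therefore differ by at least a positive constant.

Consider any outcome for unit $j+1$, where $j<k$. If the unit is sold, strict concavity makes the loss in at least one market exceed a positive constant. If it is unsold, both losses do, because $\Gamma>0$ on $\mathcal J$. Thus, on every outcome, the two values of $\sum_{j<k}L_j$ add up to at least $ck$.

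The outcomes for the first $k$ units are determined by the seed and the first $k$ holding times of $X$, through the same map in both markets. These holding times are independent exponentials. Their rates in the two markets have logarithmic ratio $\mathcal O(j^2/n^2)$. The relative entropy between their joint laws is therefore at most
$$C\sum_{j<k}(j/n)^4\le C\theta^5 .$$
For small $\theta$, Pinsker's inequality bounds the total variation distance by $1/2$. The two expected losses then add up to at least $ck/2$. Since $\sqrt n=o(n^{4/5})$, inequality (E.11) proves the theorem. ∎
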